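# A Short Proof of the Emargin Bound via a Single Sparse Vote

Claude

*Autonomous unpublished manuscript*

## Abstract

The Emargin bound of Wang, Sugiyama, Jing, Yang, Zhou and Feng (2011) controls the generalization error of a voting classifier through the inverse of the Bernoulli relative entropy. Existing proofs of bounds of this form replace the classifier by a random sparse vote and carry that randomness through a nonlinear confidence bound. We show that one fixed vote is enough. It is chosen against the training set and the true distribution together, and the ordinary Occam bound is applied to it. The proof takes under a page and uses only the binomial tail inequality. It needs no PAC-Bayes theorem, no rounding of thresholds, and no union bound over thresholds or error levels. It gives the Emargin bound in full, with smaller constants and without the lower limits on the margin and on the number of base classifiers.

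## 1. Introduction

AdaBoost (Freund and Schapire, 1997) forms a weighted vote of base classifiers, and its test error often continues to fall as the vote grows. Schapire et al. (1998) accounted for this with a bound that involves the training margins but not the number of voters. Breiman (1999) obtained a faster rate from the minimum margin alone, yet maximizing that margin tends not to help in practice (Grove and Schuurmans, 1998). Wang et al. (2011) addressed this conflict with their main theorem, the Emargin bound. It keeps Breiman's rate when all margins are large, and it still applies when some are small.

Two lines of proof lead to bounds of this form. Wang et al. (2011) drew a random sparse vote, rewrote the Chernoff bound so that it could be averaged over that vote, and discretized the margin. The closely related $k$th margin bound of Gao and Zhou (2013) is also based on a random vote and the Chernoff bound. Langford et al. (2001) and Biggs and Guedj (2022) left the averaging to the PAC-Bayes theorem. Theirs is the shortest earlier route we know, but it rests on that theorem and ends at a somewhat different statement.

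More recently, Larsen and Schalburg (2025) found the optimal logarithmic factors for finite base classes. Høgsgaard (2026) did so for VC classes when the empirical margin error is zero. Both results use Rademacher complexity and have unspecified constants, so neither gives the Emargin bound.

In this paper we remove the averaging. For every voting classifier we find one set with a short description that covers its errors, up to probability $1/n$, and contains none of its large-margin training examples. Sets with short descriptions obey the Occam bound, and the theorem follows.

Section 2 recalls the earlier bounds, and Section 3 states ours. Section 4 explains which steps are saved and which ideas are borrowed. Section 5 contains the proofs, and Section 6 concludes.

## 2. Background

Let $\mathcal D$ be a distribution on $\mathcal X\times\{-1,+1\}$, and let $\mathcal S$ consist of $n$ independent draws from it. We write $P_{\mathcal D}$ and $P_{\mathcal S}$ for the true and empirical probabilities of a set of examples $(x,y)$. Fix a finite nonempty set $\mathcal H$ of measurable maps $\mathcal X\to\{-1,+1\}$. A *voting classifier* is a convex combination $f=\sum_{h\in\mathcal H}\alpha_hh$. Its *margin* at $(x,y)$ is $yf(x)$, and its generalization error is $P_{\mathcal D}(yf(x)\le0)$. Throughout, logarithms are natural, $0<\delta<1$, and
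$$G=\left\{0,\tfrac1n,\dots,\tfrac{n-1}n\right\}.$$

With $0\log0=0$, put
$$D(q\|p)=q\log\frac qp+(1-q)\log\frac{1-q}{1-p}.$$
For $0\le q<1$, this increases continuously from $0$ to $\infty$ as $p$ goes from $q$ to $1$. Its inverse on that interval is written $D^{-1}(q,u)$, and is increasing in $u\ge 0$.

Our target is the following statement, Theorem 3 of Wang et al. (2011).

**Theorem 1 (Wang et al., 2011)** *Let $|\mathcal H|>8$ and $n>1$. For a voting classifier $f$, define*
$$q_0=P_{\mathcal S}\Big(yf(x)\le\sqrt{8/|\mathcal H|}\Big),\qquad \hat\theta(q)=\sup\big\{\theta\in(0,1]:P_{\mathcal S}(yf(x)\le\theta)\le q\big\}.$$
*With probability at least $1-\delta$, all $f$ with $q_0<1$ satisfy*
$$P_{\mathcal D}(yf(x)\le0)\le\frac{\log|\mathcal H|}n+\min_{q\in G,\ q\ge q_0}D^{-1}\Big(q,u\big(\hat\theta(q)\big)\Big),\tag{1}$$
*where*
$$u(\theta)=\frac1n\left(\frac8{\theta^2}\log\Big(\frac{2n^2}{\log|\mathcal H|}\Big)\log(2|\mathcal H|)+2\log|\mathcal H|+\log\frac n\delta\right).$$

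The *Emargin* is the value of $\hat\theta(q)$ at the minimizing $q$. The $k$th margin bound (Gao and Zhou, 2013, Theorem 4) has the same form. It takes $q=(k-1)/n$, takes $\theta$ to be the $k$th smallest training margin, assumes $\theta>\sqrt{8/|\mathcal H|}$, and has $\log|\mathcal H|$ in place of $2\log|\mathcal H|$ in $u$.

For comparison, the PAC-Bayes route gives the following inequality, in the form recorded by Biggs et al. (2022). For a margin $\theta$ fixed in advance, with probability at least $1-\delta$, all $f$ satisfy
$$P_{\mathcal D}(yf(x)\le0)\le\frac1n+D^{-1}\left(P_{\mathcal S}(yf(x)\le\theta)+\frac1n,\ \frac{\lceil8\theta^{-2}\log n\rceil\log|\mathcal H|+\log(2\sqrt n/\delta)}n\right).\tag{2}$$

None of these results is used below. Our one tool is the binomial tail inequality (Hoeffding, 1963). If $B$ is binomial with parameters $m,p$ and $0\le r<p$, then
$$\Pr(B\le mr)\le e^{-mD(r\|p)}.\tag{3}$$
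It implies that a sum $Z$ of $m$ i.i.d. $\{-1,+1\}$-valued variables satisfies, for $s>0$,
$$\Pr(Z\le EZ-s)\le e^{-s^2/(2m)},\qquad \Pr(Z\ge EZ+s)\le e^{-s^2/(2m)}.\tag{4}$$
Section 5.3 gives the standard proofs of both.

## 3. The Margin Bound

We prove the following stronger form of Theorem 1.

**Theorem 2** *Let $\mathcal H$ be finite and $n\ge1$, and put*
$$v(\theta)=\frac1n\left(\frac8{\theta^2}\log(2n)\log(2|\mathcal H|)+\log\frac{2|\mathcal H|}\delta\right).$$
*With probability at least $1-\delta$, the inequality*
$$P_{\mathcal D}(yf(x)\le0)\le\frac1n+D^{-1}\big(q,v(\theta)\big)\tag{5}$$
*holds simultaneously for all voting classifiers $f$, all $\theta\in(0,1]$ and all $q\in G$ such that $P_{\mathcal S}(yf(x)<\theta)\le q$.*

Every positive margin is allowed, and $\mathcal H$ may be arbitrarily small. The additive term drops from $(\log|\mathcal H|)/n$ to $1/n$. For fixed $\mathcal H$ and large $n$, the coefficient of $\theta^{-2}$ is about half of that in $u$. Comparing constants gives the earlier bounds.

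**Corollary 3** *Theorem 1 and the $k$th margin bound both hold on the event of Theorem 2.*

## 4. Explanation of the Proof

To a list $w=(h_1,\dots,h_N)\in\mathcal H^N$ of any length $N\ge1$, attach the set
$$A_w=\Big\{(x,y):\sum_{j=1}^Nyh_j(x)\le t_N\Big\},\qquad t_N=\sqrt{2N\log(2n)}.\tag{6}$$
These sets form a countable family that is fixed before the data are seen, so one confidence bound covers them all. Once that bound holds, we may select a member of the family in any way we like. In particular, the selection may depend on the unknown $\mathcal D$, because the selected set does not appear in (5). We select it by a first-moment argument under the measure $P_{\mathcal D}+P_{\mathcal S}$.

The table shows what becomes of the steps in Section 6.1 of Wang et al. (2011).

| Step in the original proof | Here |
|---|---|
| Encode the Chernoff event by an indicator, average over random votes, and convert the averaged indicator back to a statement about $f$ (their (17)–(21)) | Not needed, since one vote is fixed |
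| Take a union bound over a grid of thresholds, round $\theta/2$ to the grid, and estimate the rounding error using $\theta>\sqrt{8/\lvert\mathcal H\rvert}$ | Not needed, since the length of a list determines its threshold |
| Take a union bound over the $n$ error levels | Not needed, since the failure events for one set are nested |

The PAC-Bayes route uses the same two tail estimates for a random vote as we do. It then needs the PAC-Bayes theorem, which combines a change-of-measure inequality, the joint convexity of $D$, and an exponential moment estimate (Maurer, 2004). Here a union bound takes the place of all three. Moreover, to pass from (2) to (1), one must still make $\theta$ uniform and remove the $1/n$ from the first argument of $D^{-1}$. Neither task arises for (5).

Several ingredients come from earlier work.

- Sampling voters according to their weights is the method of Schapire et al. (1998), and is a form of Maurey's argument (Pisier, 1981). Small majority votes that are correct on a given finite set are also classical; see Freund (1995).
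- Lemma 5 below is the Occam bound (Blumer et al., 1987) in its relative entropy form (Langford, 2005).
- Wang et al. (2011) already use the weights $2^{-N}$, and they already take $N$ large enough that no large-margin training example is likely to be lost.
- A threshold fixed by the sample size appears in the Gaussian argument of Biggs and Guedj (2022) for Euclidean margins.

Our contribution is to select one member of the family (6) for $\mathcal D$ and $\mathcal S$ jointly, which reduces the Emargin bound to the Occam bound.

## 5. Proofs

### 5.1 Proof of Theorem 2

We need two lemmas about the sets (6). The first holds for every training set.

**Lemma 4** *Let $f$ be a voting classifier, let $\theta>0$, and let $N>8\theta^{-2}\log(2n)$ be an integer. Then some $w\in\mathcal H^N$ satisfies*
$$P_{\mathcal D}(yf(x)\le0)\le P_{\mathcal D}(A_w)+\frac1n\qquad\text{and}\qquad P_{\mathcal S}(A_w)\le P_{\mathcal S}(yf(x)<\theta).$$

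**Proof of Lemma 4.** Draw the entries of $w$ independently, taking $h$ with probability $\alpha_h$. For fixed $(x,y)$, the sum $\sum_jyh_j(x)$ has i.i.d. terms in $\{-1,+1\}$ and mean $Nyf(x)$. The condition on $N$ says that $N\theta-t_N>t_N$. So (4) gives
$$\begin{aligned}
\Pr_w\big((x,y)\notin A_w\big)&\le e^{-t_N^2/(2N)}=\frac1{2n}&&\text{if }yf(x)\le0,\\
\Pr_w\big((x,y)\in A_w\big)&\le e^{-(N\theta-t_N)^2/(2N)}<\frac1{2n}&&\text{if }yf(x)\ge\theta.
\end{aligned}$$
Integrate the first line under $P_{\mathcal D}$ and the second under $P_{\mathcal S}$, and add:
$$E_w\Big[P_{\mathcal D}\big(yf(x)\le0,\ (x,y)\notin A_w\big)+P_{\mathcal S}\big(yf(x)\ge\theta,\ (x,y)\in A_w\big)\Big]<\frac1n.$$
Hence there is a $w$ for which both terms are less than $1/n$. The bound on the first term gives the first claim. The second term is an integer multiple of $1/n$, so it is zero, which gives the second claim. ■

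**Lemma 5** *Let $u_N=\frac1n\big(N\log(2|\mathcal H|)+\log\frac1\delta\big)$. With probability at least $1-\delta$, for all $N\ge1$, $w\in\mathcal H^N$ and $q\in G$,*
$$P_{\mathcal S}(A_w)\le q\quad\Longrightarrow\quad P_{\mathcal D}(A_w)\le D^{-1}(q,u_N).$$

**Proof of Lemma 5.** Fix $w\in\mathcal H^N$ and put $p=P_{\mathcal D}(A_w)$. Let $r$ be the largest $q\in G$ with $p>D^{-1}(q,u_N)$. If there is no such $q$, the implication cannot fail for $w$. Otherwise, a failure at any $q$ forces $P_{\mathcal S}(A_w)\le r$. The number $r$ does not depend on $\mathcal S$, and $r<p$. By (3), this event has probability at most
$$e^{-nD(r\|p)}\le e^{-nu_N}=\delta\,(2|\mathcal H|)^{-N}.$$
Summing over all lists gives $\sum_{N\ge1}\delta2^{-N}=\delta$. ■

**Proof of Theorem 2.** Suppose that the event of Lemma 5 occurs, and let $f,\theta,q$ be as in the theorem. Take $N=\lfloor8\theta^{-2}\log(2n)\rfloor+1$, so that $u_N\le v(\theta)$. The list $w$ from Lemma 4 has $P_{\mathcal S}(A_w)\le q$. Therefore
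$$P_{\mathcal D}(yf(x)\le0)\le\frac1n+P_{\mathcal D}(A_w)\le\frac1n+D^{-1}(q,u_N)\le\frac1n+D^{-1}\big(q,v(\theta)\big).\qquad■$$

### 5.2 Proof of Corollary 3

If $\log|\mathcal H|\ge n$, the first term on the right of (1) is already at least $1$, and there is nothing to prove. Otherwise $1<\log|\mathcal H|<n$, and so
$$\frac1n\le\frac{\log|\mathcal H|}n,\qquad 2n\le\frac{2n^2}{\log|\mathcal H|},\qquad \log\frac{2|\mathcal H|}\delta\le\log|\mathcal H|+\log\frac n\delta.\tag{7}$$
In particular, $v(\theta)\le u(\theta)$ for every $\theta$.

Let $q\in G$ with $q\ge q_0$. The set defining $\hat\theta(q)$ contains $\sqrt{8/|\mathcal H|}$, so $\hat\theta(q)\in(0,1]$. Every $\theta<\hat\theta(q)$ satisfies $P_{\mathcal S}(yf(x)\le\theta)\le q$. Letting $\theta$ increase to $\hat\theta(q)$ gives $P_{\mathcal S}(yf(x)<\hat\theta(q))\le q$. Thus (5) applies with $\theta=\hat\theta(q)$. Using (7) and minimizing over $q$ yields (1).

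For the $k$th margin bound, the assumption $\theta>\sqrt{8/|\mathcal H|}$ again forces $|\mathcal H|>8$. At most $k-1$ training margins lie strictly below the $k$th smallest, so (5) applies with $q=(k-1)/n$. The comparison (7) uses only one copy of $\log|\mathcal H|$ in $u$, which gives the stated constant. ■

### 5.3 Proof of Inequalities (3) and (4)

Inequality (3) is immediate if $r=0$ or $p=1$. Otherwise, the ratio of the binomial$(m,p)$ and binomial$(m,r)$ probabilities of the value $j$ is
$$\Big(\frac pr\Big)^j\Big(\frac{1-p}{1-r}\Big)^{m-j}.$$
This expression increases with $j$ and equals $e^{-mD(r\|p)}$ at $j=mr$. Multiplying by the binomial$(m,r)$ probabilities and summing over integers $j\le mr$ proves (3).

For (4), note that
$$D(r\|p)=\int_r^p\frac{z-r}{z(1-z)}\,dz\ge2(p-r)^2.$$
Write $Z=2B-m$ and apply (3) with $r=p-s/(2m)$; if $r<0$, the event is empty. This proves the lower tail bound. Replacing $Z$ by $-Z$ proves the upper one. ■

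## 6. Conclusions

The Emargin bound is the Occam bound for one well-chosen set. A first-moment argument under $P_{\mathcal D}+P_{\mathcal S}$ produces that set, and the result has fewer hypotheses and smaller constants than the original.

We have treated finite base classes, the setting of the main theorem of Wang et al. (2011), and have not reproved their separate bound for VC classes. Lemma 4 makes no use of the size of $\mathcal H$, so only Lemma 5 would need a substitute in that setting.
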